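# *Thin $T$-pairings and thin perfect matchings*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\lambda$ be the minimum capacity of a $T$-cut. We show that the nodes of $T$ can be paired up so that every cut has capacity $\Omega(\lambda)$ for each pair it separates. The pairs need not be edges. Hence every point of the perfect matching polytope has an $O(1)$-thin perfect matching. This settles the non-bipartite variant of the thin matching problem, where the best bound was $O(\log n)$. For the bipartite variant we obtain $O(\log n/\log\log n)$. The proofs combine the strong thin tree theorem with a new decomposition of an arbitrary graph into highly connected pieces.

**Key words**: $T$-cut, $T$-pairing, thin matching, thin tree, Gomory-Hu tree.

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ nodes with a nonnegative capacity function $c$. For $S\subseteq V$, the cut $\delta(S)$ consists of the edges between $S$ and $V\setminus S$. If $F$ is any set of pairs of nodes, edges of $G$ or not, then $\delta_F(S)$ denotes the pairs of $F$ with exactly one node in $S$. We write $\lambda_G(u,v)$ for the least capacity of a cut separating $u$ from $v$.

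A *graft* $(G,T)$ is a graph together with a node set $T$ of even size, which we take to be nonempty. A *$T$-cut* is a cut $\delta(S)$ with $|S\cap T|$ odd, and $\lambda_{G,T}$ is the least capacity of a $T$-cut. A *$T$-pairing* $\mathcal P$ is a partition of $T$ into pairs. Its *value* is
$$val(\mathcal P)=\min_{\{u,v\}\in\mathcal P}\lambda_G(u,v).$$
Rizzi [16, Theorem 4.1] proved that the largest value of a $T$-pairing is $\lambda_{G,T}$.

In that theorem each pair has the whole graph to itself. If the pairs must share the capacity of each cut, the relevant quantity is the *joint value*
$$jval(\mathcal P)=\min\left\{\frac{c(\delta(S))}{|\delta_{\mathcal P}(S)|}\;:\;\delta_{\mathcal P}(S)\neq\emptyset\right\}.$$
Clearly $jval(\mathcal P)\le val(\mathcal P)\le\lambda_{G,T}$. We study two questions:

- Does some $T$-pairing have joint value within a constant factor of $\lambda_{G,T}$?
- How close to optimal can the value of such a pairing be?

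The first question contains the *thin matching problem* of Anari, Charikar and Ramakrishnan [1]. Let $x$ be a convex combination of perfect matchings of the complete graph on $V$. A perfect matching $M$, not necessarily in the support of $x$, is *$\alpha$-thin* if $|\delta_M(S)|\le\alpha\,x(\delta(S))$ for all $S$. The problem asks whether $\alpha$ can be an absolute constant. In the *bipartite variant*, which is the one needed for the assignment problems of [1], both $x$ and $M$ must respect a given bipartition. Haqi and Oveis Gharan [8] obtained polylogarithmic thinness. The best bound we know of is $O(\log n)$, in either variant [12, Corollary 18].

The strong thin tree theorem of OpenAI [13] answers the first question when *all* nontrivial cuts have capacity $\Omega(\lambda_{G,T})$. In a general graft, however, the cuts which are not $T$-cuts can be arbitrarily small. One could treat each class of mutually well connected nodes separately, but arbitrarily many classes may depend on the same edges (see Proposition 4.3). Our main task is to remove this obstacle.

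Section 2 collects the tools we use. In Section 3 we give an algorithm which replaces any graph by disjoint highly connected graphs whose cuts, added together, are within a constant factor of the original cuts or smaller. In Section 4 we deduce that, for $0<\varepsilon\le 1/2$, some $T$-pairing has value at least $(1-\varepsilon)\lambda_{G,T}$ and joint value $\Omega(\varepsilon\lambda_{G,T})$. We also show that this dependence on $\varepsilon$ is best possible. Section 5 settles the non-bipartite thin matching problem. In Section 6 we improve the bipartite bound to $O(\log n/\log\log n)$. We do not obtain a constant in that variant.

All capacities and parameters are rational. The existence results on pairings and matchings extend to real data by continuity, since there are only finitely many pairings.

## 2 Cuts and trees

A graph with capacities is *$\beta$-edge-connected* if every cut with two nonempty sides has capacity at least $\beta$. We begin with the usual uncrossing step.

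**Lemma 2.1** *Let $\delta(Y)$ be a minimum $\{s,t\}$-cut with $s\in Y$. Then:*

*i) $c(\delta(U\cup Y))\le c(\delta(U))$ for every node set $U$ containing $s$.*

*ii) Identifying all nodes outside $Y$ does not change $\lambda_G(u,v)$ for $u,v\in Y$.*

*Proof:* The set $U\cap Y$ separates $s$ from $t$, so $c(\delta(U\cap Y))\ge c(\delta(Y))$. Submodularity gives $i)$. For $ii)$, take the side containing $t$ of a minimum $\{u,v\}$-cut, and apply $i)$ to the complement of $Y$. □

The next statement is the theorem of Gomory and Hu [7] for a subset of the nodes. As in [16, Section 6], we call the tree an *$X$-tree*.

**Lemma 2.2** *For every nonempty $X\subseteq V$ there is a tree $H$ on $X$ with the following property. If $st$ is an edge of $H$ and $U$ is the node set of a component of $H-st$, then some minimum $\{s,t\}$-cut $\delta(S)$ of $G$ has $S\cap X=U$. Such a tree can be found by $|X|-1$ maximum flow computations.*

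Note that $\lambda_G(u,v)$ is at least the minimum of $\lambda_G(s,t)$ over the edges $st$ of the $u$–$v$ path in $H$, because a cut separating $u$ from $v$ separates the ends of one of these edges.

**Lemma 2.3** *Let $K\subseteq V$ satisfy $\lambda_G(u,v)\ge\beta$ for all distinct $u,v\in K$. Then one can find in polynomial time a capacity function $c_K$ on the complete graph on $K$ which is $\beta$-edge-connected and satisfies*
$$c_K(\delta(U\cap K))\le c(\delta(U))\qquad\forall\,U\subseteq V.$$

*Proof:* Scale the capacities to even integers and regard them as multiplicities. The resulting graph is Eulerian. By a theorem of Lovász [11], the edges at any node of an Eulerian graph can be split off in pairs without changing the edge-connectivity between any two other nodes. (Splitting off $uw,wv$ replaces them by $uv$.) Do this at every node outside $K$, and scale back. Splitting off never increases a cut. For the polynomial implementation with capacities see Frank [6]. □

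Our only deep tool is the following.

**Theorem 2.4 (Strong thin tree theorem [13, 14])** *There is an absolute constant $C$ such that, for $\beta>0$, every $\beta$-edge-connected $(G,c)$ has a spanning tree $F$ with*
$$|\delta_F(S)|\le \frac{C}{\beta}\,c(\delta(S))\qquad\forall\,S\subseteq V.$$
*Such a tree can be found in deterministic polynomial time.*

The theorem is stated in [13] for multigraphs, and the algorithm of [14] accepts multiplicities written in binary. The form above follows by scaling. From now on $C$ denotes this constant. The earlier theorem of Anari and Oveis Gharan [2] gives the existence statement with a polynomial in $\log\log n$ in place of $C$.

## 3 Highly connected pieces: a decomposition algorithm

Fix $\lambda>0$ and $0<\varepsilon\le 1/2$, and put
$$\beta=(1-\varepsilon)\lambda,\qquad \theta=1-2\varepsilon .$$
This section proves the following theorem. It does not use Theorem 2.4.

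**Theorem 3.1** *For every $(G,c)$ one can find in polynomial time a partition $\mathcal K$ of $V$, and for each class $K\in\mathcal K$ a capacity function $c_K$ on the complete graph on $K$, such that:*

*i) if $\lambda_G(u,v)\ge\lambda$, then $u$ and $v$ lie in the same class;*

*ii) if $u\ne v$ lie in the same class, then $\lambda_G(u,v)\ge\beta$;*

*iii) each $c_K$ is $\beta$-edge-connected;*

*iv) for every $S\subseteq V$,*
$$\sum_{K\in\mathcal K}c_K(\delta(S\cap K))\le\frac2\varepsilon\,c(\delta(S)).$$

For $U\subseteq X\subseteq V$, let $c(U,X\setminus U)$ be the capacity of the edges between $U$ and $X\setminus U$. Let $a_X(U)$ be the capacity of the edges between $U$ and $V\setminus X$. Thus $a_X(X)=c(\delta(X))$.

Obtain $G_X$ from $G$ by identifying $V\setminus X$ into one node $z$ and *multiplying the capacity of every edge at $z$ by $\theta$*. If $X=V$, then $z$ is a new isolated node. The least capacity of a cut of $G_X$ with a side meeting $X$ in $U$ is
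$$f_X(U)=c(U,X\setminus U)+\theta\min\{a_X(U),\,a_X(X\setminus U)\}.$$

The partition $\mathcal K$ is the output of SPLIT$(V)$. In every call, $G_X$ is built from the original $(G,c)$.

---

**Algorithm 1** SPLIT$(X)$

1. let $H$ be an $X$-tree of $G_X$; call an edge $st$ of $H$ *light* if $\lambda_{G_X}(s,t)<\beta$;
2. direct each light edge $e$ towards a component $U$ of $H-e$ with $a_X(U)\ge a_X(X)/2$;
3. among the components left by deleting the light edges from $H$, choose one, with node set $K$, that no light edge leaves;
4. let $Y_1,\dots,Y_m$ be the node sets of the components of $H-K$;
5. return $\{K\}\cup\text{SPLIT}(Y_1)\cup\dots\cup\text{SPLIT}(Y_m)$.

---

Step 3 is possible because every directed tree has a sink.

The balancing in step 2 is familiar from algorithms for tree-decompositions [17]. Weighing the inner cuts of a set against its boundary is an idea of Räcke [15]. Cutting off sets with small boundary in order to pass from trees to forests was used for Steiner forests in [5] and [10]. Here the balancing is combined with the discount $\theta$. The discount forces each class to rely in part on capacity inside its own set $X$, and the balancing keeps the discounts from accumulating.

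### Correctness

Call $X$ a *cell* if SPLIT is called on $X$. The set $K$ chosen in that call is the *class* of $X$, and $Y_1,\dots,Y_m$ are its *children*. Since $K$ is connected by edges of $H$ which are not light,
$$\lambda_{G_X}(u,v)\ge\beta\qquad\text{for all distinct }u,v\in K. \tag{1}$$

**Observation 3.2** *Let $Y$ be a child of $X$. Then $a_X(Y)\le a_X(X)/2$. Moreover, in $G_X$ the cut $\delta(Y)$ has capacity less than $\beta$, and it is a minimum $\{s,t\}$-cut for some $s\in Y$ and $t\in K$.*

*Proof:* Exactly one edge $st$ of $H$ joins $Y$ to $K$. It is light and directed away from $Y$, which gives the first claim. Therefore $f_X(Y)=c(Y,X\setminus Y)+\theta a_X(Y)$, and this is the capacity of $\delta(Y)$ in $G_X$. By Lemma 2.2 it equals $\lambda_{G_X}(s,t)<\beta$. □

Theorem 3.1 rests on three lemmas.

**Lemma 3.3** *Every cell $X$ has $c(\delta(X))<\lambda$.*

*Proof:* This holds for $V$. If it holds for $X$ and $Y$ is a child of $X$, then by Observation 3.2
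$$c(\delta(Y))=f_X(Y)+2\varepsilon\,a_X(Y)<\beta+\varepsilon\lambda=\lambda. \qquad\square$$

**Lemma 3.4** *If $u\ne v$ lie in a cell $X$, then $\lambda_{G_X}(u,v)\le\lambda_G(u,v)$.*

*Proof:* Equality holds for $X=V$. Let $Y$ be a child of $X$ and let $u,v\in Y$. By Observation 3.2 and Lemma 2.1, identifying the nodes of $G_X$ outside $Y$ preserves $\lambda_{G_X}(u,v)$. In the resulting graph an edge $e$ leaving $Y$ has capacity $c(e)$ or $\theta c(e)$, whereas in $G_Y$ it has capacity $\theta c(e)$. Hence $\lambda_{G_Y}(u,v)\le\lambda_{G_X}(u,v)$, and the lemma follows by induction. □

For the class $K$ of a cell $X$ and for $S\subseteq V$, define
$$\mu_K(S)=\min\{f_X(U)\;:\;U\subseteq X,\ U\cap K=S\cap K\}.$$

**Lemma 3.5** *For every $S\subseteq V$ we have $\sum_{K\in\mathcal K}\mu_K(S)\le\frac2\varepsilon\,c(\delta(S))$.*

*Proof:* Fix $S$. For a cell $X$ let $g(X)$ be the capacity of the edges of $\delta(S)$ with both ends in $X$. Put
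$$p(X)=g(X)-\sum_Y g(Y),\qquad h(X)=\min\{g(X),\beta/2\},$$
where, here and below, $Y$ ranges over the children of $X$. Then $p(X)\ge0$, and the numbers $p(X)$ add up to $c(\delta(S))$. We claim that every cell $X$, with class $K$, satisfies
$$\frac\varepsilon2\,\mu_K(S)\le p(X)+\sum_Y h(Y)-h(X). \tag{2}$$
Summing (2) over all cells, the terms $h$ cancel except for $-h(V)\le0$, and the lemma follows.

*Case 1: $S\cap K$ is $\emptyset$ or $K$.* Taking $U=\emptyset$ or $U=X$ gives $\mu_K(S)=0$. The right side of (2) is nonnegative, because $g(X)=p(X)+\sum_Y g(Y)$ and the function $\min\{\,\cdot\,,\beta/2\}$ is subadditive.

*Case 2: $S$ separates two nodes of $K$.* Then $\mu_K(S)\ge\beta$ by (1). We construct a cut of $G_X$ which agrees with $S$ on $K$.

Start with $S\cap X$ and put $z$ on the cheaper side. By Lemma 3.3 this cut has capacity at most $g(X)+\theta\lambda/2$.

Now take, one at a time, the children $Y$ with $g(Y)>\beta/2$, and move all of $Y$ to one side. The edges inside $Y$ leave the cut, which saves $g(Y)$. The two choices of side put complementary subsets of $\delta(Y)$ into the cut. By Observation 3.2, one of these subsets has capacity at most $\beta/2$ in $G_X$, and we make that choice. No other edge is affected. So this step lowers the capacity by at least $g(Y)-\beta/2=g(Y)-h(Y)$.

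No node of $K$ has moved, and the other children have $g(Y)=h(Y)$. Therefore
$$\mu_K(S)\le p(X)+\sum_Y h(Y)+\frac{\theta\lambda}2 .$$
We have $h(X)\le\beta/2$ and $\theta\lambda/2+\beta/2=\beta-\varepsilon\lambda/2$. So the right side of (2) is at least
$$\bigl(\mu_K(S)-\beta\bigr)+\frac{\varepsilon\lambda}2\;\ge\;\frac\varepsilon2\bigl(\mu_K(S)-\beta\bigr)+\frac{\varepsilon\beta}2\;=\;\frac\varepsilon2\,\mu_K(S).\qquad\square$$

*Proof of Theorem 3.1:* Each node belongs to the class of the smallest cell containing it. By Lemma 3.3, no cell separates two nodes with $\lambda_G(u,v)\ge\lambda$. This gives $i)$. Property $ii)$ follows from (1) and Lemma 3.4.

For the class $K$ of a cell $X$, obtain $c_K$ by applying Lemma 2.3 to $G_X$, as (1) permits. Then $iii)$ holds, and $c_K(\delta(S\cap K))\le\mu_K(S)$ for every $S$. Lemma 3.5 gives $iv)$. □

### Time Complexity

Each call returns a nonempty class, so there are at most $n$ cells. The partition therefore costs fewer than $n^2$ maximum flow computations. All of them use only the capacities $c(e)$ and $\theta c(e)$. The functions $c_K$ then require at most $n$ applications of Lemma 2.3.

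## 4 Thin $T$-pairings: an approximate min-max theorem

We first extend the thin tree theorem to graphs with no connectivity assumption, at the price of allowing pairs which are not edges.

**Theorem 4.1** *Let $\lambda>0$ and $0<\varepsilon\le1/2$. For every $(G,c)$ one can find in polynomial time a forest $F$ in the complete graph on $V$ such that:*

*i) any two nodes with $\lambda_G(u,v)\ge\lambda$ lie in the same component of $F$;*

*ii) any two nodes in the same component of $F$ have $\lambda_G(u,v)\ge(1-\varepsilon)\lambda$;*

*iii) $|\delta_F(S)|\le\dfrac{4C}{\varepsilon\lambda}\,c(\delta(S))$ for every $S\subseteq V$.*

*Proof:* Apply Theorem 3.1, and then apply Theorem 2.4 to each $c_K$. Let $F$ be the union of the resulting trees. Its components are the classes of $\mathcal K$, which gives $i)$ and $ii)$. Since $\beta\ge\lambda/2$,
$$|\delta_F(S)|\le\frac C\beta\sum_{K\in\mathcal K}c_K(\delta(S\cap K))\le\frac{4C}{\varepsilon\lambda}\,c(\delta(S)).\qquad\square$$

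**Theorem 4.2** *For every $(G,T,c)$ and every $0<\varepsilon\le1/2$ one can find in polynomial time a $T$-pairing $\mathcal P$ with*
$$val(\mathcal P)\ge(1-\varepsilon)\lambda_{G,T}\qquad\text{and}\qquad jval(\mathcal P)\ge\frac{\varepsilon}{4C}\,\lambda_{G,T}.$$
*In particular, the largest joint value of a $T$-pairing lies between $\lambda_{G,T}/(8C)$ and $\lambda_{G,T}$.*

*Proof:* We may assume that $\lambda=\lambda_{G,T}$ is positive. Take the forest $F$ of Theorem 4.1. By Rizzi's theorem there is a $T$-pairing of value $\lambda$, and each of its pairs lies inside a component of $F$. So every component contains an even number of nodes of $T$.

Root each component and work from the leaves up. Each node $v$ collects the nodes handed up by its children, together with itself if $v\in T$. It pairs up as many of them as possible and hands the remaining one, if any, to its parent. Nothing remains at the root. We obtain a $T$-pairing $\mathcal P$ whose pairs are joined by edge-disjoint paths of $F$.

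Hence $|\delta_{\mathcal P}(S)|\le|\delta_F(S)|$ for every $S$. The two inequalities follow from $ii)$ and $iii)$ of Theorem 4.1. □

The forest depends on $T$ only through $\lambda$. One forest therefore serves all the sets $T$ with $\lambda_{G,T}\ge\lambda$.

Some constant loss is unavoidable. In $K_4$ with unit capacities and $T=V$ we have $\lambda_{G,T}=3$, while both pairs of any pairing are separated by a cut of capacity $4$. The factor $\varepsilon$ is unavoidable too.

**Proposition 4.3** *For every $0<\varepsilon\le1/2$ there is a $(G,T,c)$ with $\lambda_{G,T}=1$ in which every $T$-pairing of value at least $1-\varepsilon$ has joint value at most $3\varepsilon$.*

*Proof:* Let $m=\lceil1/\varepsilon\rceil$. Take a cycle $u_1,\dots,u_m,v_m,\dots,v_1$ whose edges have capacity $1/2-\varepsilon$. Add *rungs* $u_iv_i$ of capacity $2\varepsilon$ for $i=1,\dots,m$, and let $T=V$. Every $T$-cut contains two edges of the cycle and a rung, and the cut around a node contains nothing else. So $\lambda_{G,T}=1$.

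For $i<m$, the cut around $\{u_1,v_1,\dots,u_i,v_i\}$ has capacity $1-2\varepsilon$. So the rungs form the only pairing of value at least $1-\varepsilon$. The cut around $\{u_1,\dots,u_m\}$ separates all $m$ of these pairs, and its capacity is less than $1+2\varepsilon m\le3\varepsilon m$. □

With $\varepsilon=1/m$, the only optimal $T$-pairing in this example has joint value at most $6\lambda_{G,T}/|T|$.

## 5 Thin perfect matchings

**Theorem 5.1** *Let $x$ be a convex combination of perfect matchings of the complete graph on $V$. Then there is a perfect matching $M$ of that complete graph with*
$$|\delta_M(S)|\le 8C\,x(\delta(S))\qquad\forall\,S\subseteq V.$$
*For rational $x$ it can be found in deterministic polynomial time.*

*Proof:* Every perfect matching has an edge leaving every set of odd size. So with $c=x$ and $T=V$ we have $\lambda_{G,T}\ge1$. Apply Theorem 4.2 with $\varepsilon=1/2$. □

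One cannot require $M$ to lie in the support of $x$. Join $s$ to $t$ by $m$ paths $s,u_i,v_i,t$, and let $x$ be the average of the $m$ perfect matchings of this graph. Each of these matchings has two edges in some cut $\delta(\{u_i,v_i\})$, whose capacity is only $2/m$.

Thin matchings were introduced to derandomize rules which choose a matching without knowing the underlying metric. The argument of [1, Proposition 3] now gives the following in the non-bipartite setting.

**Corollary 5.2** *For every random perfect matching $R$ on $V$ there is a fixed perfect matching $M$ such that*
$$\sum_{uv\in M}d(u,v)\le 8C\cdot\mathbb E\sum_{uv\in R}d(u,v)$$
*for every $\ell_1$-metric $d$ on $V$, and in particular for every Euclidean metric. For arbitrary metrics the same holds with $O(\log n)$ in place of $8C$.*

*Proof:* Apply Theorem 5.1 to the expected incidence vector of $R$. An $\ell_1$-metric is a nonnegative combination of cut metrics. By Bourgain's theorem [4], every metric on $n$ points is within a factor $O(\log n)$ of an $\ell_1$-metric. □

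## 6 The bipartite variant

Let $V$ be the disjoint union of $A$ and $B$, and let $x$ be a convex combination of perfect matchings between $A$ and $B$. The pairing of Section 4 may join two nodes of $A$, so a further argument is needed.

**Theorem 6.1** *There is a perfect matching $M$ between $A$ and $B$, not necessarily in the support of $x$, with*
$$|\delta_M(S)|\le O\!\left(\frac{\log n}{\log\log n}\right)x(\delta(S))\qquad\forall\,S\subseteq V.$$

Put $b(S)=|S\cap A|-|S\cap B|$. Every perfect matching between $A$ and $B$ has at least $|b(S)|$ edges in $\delta(S)$, so
$$|b(S)|\le x(\delta(S)). \tag{3}$$

Run Algorithm 1 with $c=x$, $\lambda=1$ and $\varepsilon=1/2$. Then $\beta=1/2$ and $\theta=0$, so $f_X$ is the cut function of the induced graph $G[X]$. Let $F$ be the corresponding forest from Theorem 4.1. Its components are the classes of $\mathcal K$, and $|\delta_F(S)|\le8C\,x(\delta(S))$. We first move $x$ inside the classes.

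**Lemma 6.2** *There is a fractional perfect matching $y$ between $A$ and $B$ which uses only pairs inside classes of $\mathcal K$ and satisfies $y(\delta(S))\le8\,x(\delta(S))$ for every $S$.*

*Proof:* By (3) and Lemma 3.3, the integer $b(X)$ is zero for every cell $X$. Hence $b(K)=0$ for every class. Fix a cell $X$ with class $K$. We claim that
$$|b(U\cap K)|\le2f_X(U)\qquad\forall\,U\subseteq X. \tag{4}$$

This is clear if $U\cap K$ is $\emptyset$ or $K$. Otherwise $f_X(U)\ge1/2$ by (1). By Observation 3.2 and Lemma 2.1 $i)$, each child of $X$ can be moved wholly to one side of the cut without increasing $f_X$. Moving them all gives a set $U'$ with $f_X(U')\le f_X(U)$ and
$$b(U\cap K)=b(U')=-b(X\setminus U').$$
By Lemma 3.3, one of $U'$ and $X\setminus U'$ has $a_X$ less than $1/2$. Applying (3) to that set gives $|b(U\cap K)|\le f_X(U)+1/2\le2f_X(U)$, as claimed.

By (4) and the max-flow min-cut theorem, $G[X]$ with capacities $2x$ carries a flow in which each node of $A\cap K$ supplies one unit and each node of $B\cap K$ absorbs one unit. Decompose it into paths, and let $y_{uv}$ be the amount sent from $u$ to $v$.

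If $U\cap K=S\cap K$, then every path whose ends are separated by $S$ crosses $\delta(U)$. So the pairs inside $K$ contribute at most $2\mu_K(S)$ to $y(\delta(S))$. Now sum over the classes and use Lemma 3.5. □

The remaining step is random sampling, as in [3] and [8]. As in [9], we count cuts by the tree edges they contain.

*Proof of Theorem 6.1:* We may assume that $n$ is large, so that $L=\sqrt{\ln n}\ge2$. For each pair $e$, independently, take a Poisson number of copies of $e$ with mean $Ly_e$. Let $R$ be the resulting multigraph.

Consider a nonempty proper subset $U$ of a class $K$. Put $j=|\delta_F(U)|\ge1$ and $Z=|\delta_R(U)|$. Then $Z$ is Poisson with mean $\nu=L\,y(\delta(U))$. We have
$$\mathbb E\,e^{-Z}=e^{-(1-1/e)\nu}\le e^{-\nu/2},\qquad \mathbb E\,L^{Z}=e^{(L-1)\nu}\le e^{L\nu}.$$
By Markov's inequality, each of the two bounds
$$\frac\nu2-3j\ln n\;\le\;Z\;\le\;\frac{L\nu+3j\ln n}{\ln L} \tag{5}$$
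fails with probability at most $n^{-3j}$.

The set $\delta_F(U)$ determines the bipartition $\{U,K\setminus U\}$. So, over all classes, at most $n^j$ bipartitions have a given $j$. As $\sum_{j\ge1}2n^{-2j}<1$, we can fix an outcome in which (5) always holds.

All of $y$, $F$ and $R$ lie inside the classes. Summing (5) over the sets $U=S\cap K$, and using $\ln n=L^2$ and $L\ge2$, we obtain for every $S\subseteq V$
$$y(\delta(S))\le|\delta_R(S)|+6L\,|\delta_F(S)|, \tag{6}$$
$$|\delta_R(S)|\le\frac{L^2}{\ln L}\Bigl(y(\delta(S))+3|\delta_F(S)|\Bigr). \tag{7}$$

Let $N$ consist of $R$ and $\lceil6L\rceil$ copies of $F$. Since $y$ is a fractional perfect matching between $A$ and $B$, (6) gives $|b(S)|\le y(\delta(S))\le|\delta_N(S)|$ for every $S$. By the integral max-flow min-cut theorem, $N$ contains $n/2$ edge-disjoint paths whose pairs of ends form a perfect matching $M$ between $A$ and $B$. Thus $|\delta_M(S)|\le|\delta_N(S)|$. By (7) and Lemma 6.2,
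$$|\delta_M(S)|\le\left((8+24C)\,\frac{2\ln n}{\ln\ln n}+8C\bigl\lceil6\sqrt{\ln n}\,\bigr\rceil\right)x(\delta(S)).\qquad\square$$
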